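\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{Admissibility and Inadmissibility of Residual-Based Step-Down Multiple Testing Procedures Under Multivariate $t$ Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simultaneous testing of $n\ge2$ location parameters under componentwise $0$--$1$ vector loss, when the errors are multivariate $t$ with known scatter matrix and known degrees of freedom $\nu$. For normal errors, all monotone residual-based step-down procedures are known to be admissible. We show that this fails for every finite $\nu$. In the one-sided problem, such a procedure with continuous scores and positive finite first-stage thresholds is admissible if and only if the scatter matrix is diagonal and the procedure reduces to a single-step rule. In the two-sided problem, a test is admissible whenever it agrees with the marginal test $|X_j|>C$ far out in one open cone around a null direction, provided that $C>\sqrt{\nu/(\nu+2)}$. Hence the Maximum Residual Down, Holm and Benjamini--Hochberg procedures whose last cutoff exceeds this constant are admissible for every scatter matrix, and remain so after arbitrary changes on a bounded set. The constant cannot be lowered. Finally, if the inverse scatter matrix has a row without zeros, some two-sided residual procedures with linear scores are inadmissible for all positive cutoffs.
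\end{abstract}

\section{Introduction}

Stepwise multiple testing procedures, such as those of \citet{Holm}, \citet{Hoch} and \citet{BH}, are usually justified by their control of a global error rate. Decision theory asks a different question: can the individual error probabilities be reduced uniformly over the parameter space? A procedure for which this is impossible is admissible under the vector of componentwise $0$--$1$ losses.

For normal observations with known covariance, the criterion of \citet{MT} settles this question through the one-dimensional sections of the acceptance regions. Under intraclass correlation, the usual one-sided marginal stepwise procedures are admissible exactly when the correlation is nonnegative \citep[Theorem~5.4]{CS05}. Their two-sided versions are inadmissible in standard correlated models \citep{CS08}. The Maximum Residual Down (MRD) procedure of \citet{CSX} avoids this defect by ranking regression residuals. \citet{GCa} recently proved that admissibility persists, in both the two-sided and the one-sided problems, when the residuals are transformed by arbitrary strictly increasing scores that depend on the coordinate and the rejection history. They propose the extension to other dependence models as a direction for further work.

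We examine this extension in the multivariate $t$ location model. There are good reasons to expect it to succeed. The regressions remain linear, so the residuals and the acceptance regions are unchanged. The model approaches the normal model as the degrees of freedom $\nu$ increase. Moreover, many optimality properties of normal-theory tests extend to elliptical distributions \citep{KE,Kar}, including a complete class theorem for invariant tests \citep{KS}. Those results do not address stepwise procedures, and we know of no earlier admissibility result for such procedures in this model. We find that the normal theory breaks down for every finite $\nu$, and in opposite directions for the two kinds of alternatives.

In the two-sided problem, admissibility can be decided by the behavior of a test in a single remote part of the sample space. Let
\[
C_*=\sqrt{\nu/(\nu+2)},
\]
the positive inflection point of the Student density. Theorem~\ref{T1} shows that a test of $\theta_j=0$ is admissible if, for some $C>C_*$, it agrees with $\one\{|X_j|>C\}$ far out in one open cone around a null direction. Its values elsewhere are irrelevant. Thus MRD remains admissible when its last cutoff exceeds $C_*$. So does the Benjamini--Hochberg (BH) procedure at any level up to $0.3$, under any correlation. So, too, does the rule obtained from either of them by reversing every decision on an arbitrarily large ball.

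In the one-sided problem, admissibility is very restrictive. Theorem~\ref{T2} shows that an admissible test satisfying a mild regularity condition is described, on compact parts of $\{X_j>0\}$, by the sign of a real-analytic function. A flat piece of its boundary therefore cannot end at a corner there. Theorem~\ref{T3} uses this to classify the signed residual procedures with continuous scores and positive finite first-stage thresholds. None is admissible unless the scatter matrix is diagonal, and then only the single-step rules are. Marginal step-down and step-up procedures with positive, nonincreasing, nonconstant cutoffs are inadmissible as well.

Theorem~\ref{T4} and Corollary~\ref{C2} show that the two-sided result is sharp in two respects. For $n=2$, unless MRD is the marginal single-step rule, it changes from inadmissible to admissible as its last cutoff crosses $C_*$. For every $n\ge2$, if the inverse scatter matrix has a row without zeros, suitable linear scores give a procedure that is inadmissible however large its cutoffs are. Consequently, neither admissibility theorem of \citet{GCa} extends in full to any finite $\nu$.

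The proofs build on several classical ideas. The admissibility argument uses a sequence of priors, as in \citet{Blyth}, and distant parameter values, as in \citet{Stein56}. Its new ingredient is a prior that cancels the polynomial tail of the $t$ density, constructed by local inversion in the manner of \citet{Wiener}. The inadmissibility argument begins with separation, as in \citet{Stein55} and \citet{Farrell}. The null hypothesis is noncompact and adjoins the alternative, so the null part of the prior has to be eliminated. We do this with an elliptic operator from the potential theory of \citet{Wein}. We then need compactness of solutions with an approximately prescribed sign pattern; \citet{LM} prove a related result for harmonic functions with a common zero set.

Section~\ref{S2} describes the model and the procedures. Sections~\ref{S3} and~\ref{S4} treat the two-sided and one-sided problems, and Section~\ref{S5} establishes sharpness. Section~\ref{S6} discusses limitations. The proofs are in the Appendix.

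\section{Problem Formulation and Stepwise Testing Procedures}\label{S2}

Throughout, $n\ge2$, $0<\nu<\infty$, and we observe $X\in\R^n$ with density proportional to
\begin{equation}\label{model}
\{\nu+(x-\theta)^{\mathsf T}\Sigma^{-1}(x-\theta)\}^{-(n+\nu)/2}.
\end{equation}
Both $\nu$ and the positive-definite matrix $\Sigma$ are known. After rescaling, $\Sigma$ has unit diagonal. This is a location family, and should not be confused with the noncentral joint law of Studentized normal means.

The two-sided problem tests $H_{0j}:\theta_j=0$ against $\theta_j\ne0$ on $\R^n$, for $j=1,\dots,n$. The one-sided problem has two formulations: $\theta_j=0$ against $\theta_j>0$ on $[0,\infty)^n$, and $\theta_j\le0$ against $\theta_j>0$ on $\R^n$. A procedure is a vector of measurable tests $\phi_j:\R^n\to[0,1]$. Its $j$th risk is $\E_\theta\phi_j$ when $H_{0j}$ holds and $1-\E_\theta\phi_j$ otherwise. It is \emph{admissible} if no procedure has all risks at most as large everywhere and one risk smaller somewhere. Equivalently, each $\phi_j$ is admissible for its own problem.

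Put $\Omega=\Sigma^{-1}$ and $Y=\Omega X$. Let $R$ be the set of rejected indices and $A$ its complement. The MRD residual of $j\in A$ is
\begin{equation}\label{resid}
U_j^R=\frac{(\Sigma_{AA}^{-1}X_A)_j}{\{(\Sigma_{AA}^{-1})_{jj}\}^{1/2}}
=\frac{Y_j-\Omega_{jR}\Omega_{RR}^{-1}Y_R}{(\Omega_{jj}-\Omega_{jR}\Omega_{RR}^{-1}\Omega_{Rj})^{1/2}},
\end{equation}
where the second form follows by block inversion. In particular, changing one active $Y_k$ changes $U_k^R$ and no other active residual.

The \emph{residual procedures} of \citet{GCa} are specified by positive cutoffs $C_1,\dots,C_n$ and strictly increasing functions $h_j^r$, indexed by the ordered rejection history $r$ and the active index $j$. The score of $j$ is $h_j^r(|U_j^R|)$ in the two-sided case and $h_j^r(U_j^R)$ in the signed, one-sided case. At stage $\ell$, the active hypothesis with the largest score is rejected if that score exceeds $C_\ell$. Otherwise the procedure stops and accepts all active hypotheses. Ties form a null set. MRD uses the identity scores.

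The \emph{marginal procedures} use cutoffs $C_1\ge\dots\ge C_n>0$ and the decreasing rearrangement $T_1\ge\dots\ge T_n$ of the $|X_j|$, or of the $X_j$ in the one-sided case. They reject the hypotheses with the $k$ largest statistics. The step-down rule takes the largest $k$ such that $T_\ell>C_\ell$ for all $\ell\le k$, and the step-up rule takes the largest $k$ such that $T_k>C_k$, with $k=0$ if there is none. The Holm, Hochberg and BH procedures based on the marginal $t_\nu$ $p$-values have this form at levels below $1/2$.

When a single hypothesis $H_{0j}$ is under study, we use \emph{spherical coordinates}. We apply to $x$ and $\theta$ a matrix $M$ with $M\Sigma M^{\mathsf T}=\nu^{-1}I$ and first row $e_j^{\mathsf T}/\sqrt\nu$, and write the results as $x=(u,z)$ and $\theta=(t,\eta)$ in $\R\times\R^{n-1}$. The density becomes $f(x-\theta)$, where
\[
f(x)\propto\br{x}^{-s},\qquad \br{x}=(1+|x|^2)^{1/2},\qquad s=n+\nu .
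\]
The hyperplane $\theta_j=0$ becomes $\cH=\{t=0\}$. A cutoff $C$ for $x_j$ becomes $c=C/\sqrt\nu$ for $u$, and $C_*$ becomes $c_*=(\nu+2)^{-1/2}$.

\section{Admissibility for Two-Sided Testing}\label{S3}

Suppose that a competing test differs from $\phi$ by a function $d$ with compact support. The power difference $f*d$ must be nonnegative and must vanish on $\cH$. Since $(f*d)(\theta)/f(\theta)\to\int d$ as $\theta\to\infty$ in $\cH$, we get $\int f*d=\int d=0$, and so $f*d=0$. Thus a gain in power near the origin raises the type I error at remote null values, and has to be paid for there. The following lemma will show that this payment is impossible where $\phi$ is a marginal test with cutoff above $c_*$.

\begin{lem}\label{Lprior}
For every $c>c_*$ and $N>s$, there are a finite signed measure $\mu$ on $\R^n$ and constants $A_0,A_1>0$ such that
\begin{enumerate}
\item[(i)] $\mu(d\theta)\ge A_0\br{\theta}^{-s}\,d\theta$ on $\R^n\setminus\cH$;
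\item[(ii)] $G=f*\mu$ satisfies $(|u|-c)\,G(u,z)\ge0$ everywhere;
\item[(iii)] $|G(x)|\le A_1\br{x}^{-N}$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix. \end{proof}

The function $G$ plays the role of the difference between the alternative and null mixture densities, and its sign gives the marginal test. It decays much faster than the prior that generates it. When $\mu$ is translated far along $\cH$, it still detects a gain in power near the origin, while the values of the test there have a negligible effect.

\begin{thm}\label{T1}
Under \eqref{model}, let $\phi$ be any test of $\theta_j=0$ against $\theta_j\ne0$. Let $C>C_*$, and let $\Gamma$ be an open cone containing a point $a\ne0$ with $a_j=0$. If $\phi(x)=\one\{|x_j|>C\}$ for almost every $x\in\Gamma$ outside a bounded set, then $\phi$ is admissible.
\end{thm}
\begin{proof} See Appendix. \end{proof}

To apply the theorem to a stepwise procedure, it suffices to find a cone in which $H_{0j}$ is examined last.

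\begin{cor}\label{C1}
Under \eqref{model}, for every $\Sigma$, the two-sided MRD, marginal step-down and marginal step-up procedures are admissible if $C_n>C_*$. So is every procedure that agrees with one of them outside a bounded set.
\end{cor}
\begin{proof} See Appendix. \end{proof}

For the Holm, Hochberg and BH procedures at level $\alpha$, the cutoff $C_n$ is the upper $\alpha/2$ quantile of $t_\nu$. It exceeds the corresponding normal quantile, and hence exceeds $1>C_*$ whenever $\alpha\le0.3$. The two-sided inadmissibility results for these procedures under normality therefore have no counterpart here at conventional levels.

\section{Inadmissibility for One-Sided Testing}\label{S4}

\subsection{A necessary condition for admissibility}

Call a nonrandomized test \emph{regular} if there is $\varepsilon>0$ such that every ball contains a ball, with radius $\varepsilon$ times as large, on which the test is almost everywhere constant. Call a test $\phi$ \emph{analytic} on an open half-space $O$ if every compact subset of $O$ has a convex open neighborhood on which $\phi=\one\{G>0\}$ almost everywhere, for some real-analytic $G\not\equiv0$. Both notions are invariant under linear changes of coordinates.

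The first ingredient is an elliptic equation satisfied by all the densities with $\theta\in\cH$. On $\{u>0\}$, define
\[
L_\nu=\Delta_z+(1+u^{-2})\,\partial_u^2+\{(\nu+2)u^{-1}-u^{-3}\}\,\partial_u .
\]
In the variable $v=\br{u}$, this is Weinstein's operator $\Delta_z+\partial_v^2+(\nu+2)v^{-1}\partial_v$.

\begin{lem}\label{Lpde}
For every $\nu>0$, with $Q=1+|x-\theta|^2$ and $p=(n+\nu)/2$,
\begin{equation}\label{pde}
L_\nu Q^{-p}=-\frac{2p\,t}{u^3\,Q^{p+1}}\left\{1-(\nu+2)u^2-\frac{2(p+1)u(t-2u)}{Q}\right\}.
\end{equation}
\end{lem}
\begin{proof} See Appendix. \end{proof}

The second ingredient is a compactness property. For a test $\phi$ and a function $G$ with positive and negative parts $G_+$ and $G_-$, let
\[
\cE_{\cD}(\phi,G)=\int_{\cD}\{(1-\phi)G_++\phi\,G_-\}\,dx .
\]
This is the excess Bayes risk that $\phi$ incurs on $\cD$ when $\one\{G>0\}$ is the Bayes test. Let $B$ be an open ball with center $x_0$, radius $r_0$ and closure in $\{u>0\}$. For $G=(G^1,\dots,G^m):B\to\R^m$, put
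\[
\omega(x)=(r_0^2-|x-x_0|^2)^{-1},\qquad \|G\|=\sup_{x\in B}\,e^{-\omega(x)}\max_i|G^i(x)| .
\]

\begin{lem}\label{Lcomp}
Let $\mathcal L$ be an $m\times m$ linear differential operator with real-analytic coefficients on $\{u>0\}$ and principal part $\{\Delta_z+(1+u^{-2})\partial_u^2\}I$. Let $\phi^1,\dots,\phi^m$ be regular tests. Let $G_k$ be smooth on $\overline B$ with $\|G_k\|=1$, and suppose that the functions $\mathcal LG_k$ have uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\overline B$. If $\sum_i\cE_B(\phi^i,G_k^i)\to0$, then for some $i$ there is a real-analytic $G^i\not\equiv0$ on $B$ with $\phi^i=\one\{G^i>0\}$ almost everywhere on $B$.
\end{lem}
\begin{proof} See Appendix. \end{proof}

Regularity is used to prevent the $G_k$ from concentrating at the boundary of $B$ and converging to zero inside. The two lemmas give the following necessary condition.

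\begin{thm}\label{T2}
Under \eqref{model}, let $\phi$ be a regular test that is not analytic on $\{x_j>0\}$. Then there is a test $\phi^*$, equal to $\phi$ outside a bounded set, such that
\[
\operatorname{sign}(\E_\theta\phi^*-\E_\theta\phi)=\operatorname{sign}(\theta_j)\qquad\text{for every }\theta\in\R^n .
\]
In particular, $\phi$ is inadmissible for $H_{0j}$ in both one-sided formulations.
\end{thm}
\begin{proof} See Appendix. \end{proof}

\subsection{Classification of the signed residual procedures}

Say that a test \emph{switches} across a hyperplane $\Pi$ at $x\in\Pi$ if, near $x$, it is almost everywhere $1$ on one side of $\Pi$ and $0$ on the other.

\begin{lem}\label{Lgeom}
(a) The tests induced by the procedures of Section~\ref{S2} are regular.

(b) If a test is analytic on $O$ and switches across $\Pi$ at one point of $\Pi\cap O$, then it switches across $\Pi$ at almost every point of $\Pi\cap O$. In particular, it is not almost everywhere constant near any point of $\Pi\cap O$.
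\end{lem}
\begin{proof} See Appendix. \end{proof}

The first stage of a stepwise procedure creates a flat piece of boundary. By Lemma~\ref{Lgeom}, an admissible procedure must keep using that boundary after other hypotheses have been rejected, which leaves no room for adaptation.

\begin{thm}\label{T3}
Under \eqref{model}, the following hold in both one-sided formulations.
\begin{enumerate}
\item[(a)] Consider a signed residual procedure with continuous score functions such that $h_j^\varnothing(0)<C_1<\sup h_j^\varnothing$ for every $j$. It is admissible if and only if $\Sigma=I$ and there are constants $y_j^*>0$ with $\phi_j=\one\{X_j>y_j^*\}$ almost everywhere for every $j$.
\item[(b)] Signed MRD is admissible if and only if $\Sigma=I$ and $C_1=\dots=C_n$.
\item[(c)] For every $\Sigma$, the marginal step-down and step-up procedures with $C_1>C_n$ are inadmissible.
\end{enumerate}
\end{thm}
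\begin{proof} See Appendix. \end{proof}

All procedures in (a) and (b) are admissible under normal errors \citep[Theorem~2]{GCa}. Since componentwise domination is preserved by summation, each inadmissibility statement in Theorem~\ref{T3} also holds under additive total loss.

\section{Sharpness of the Two-Sided Result}\label{S5}

When a test rejects at remote points with $|u|<c_*$, the payment described in Section~\ref{S3} can be made. Accepting more often at those points lowers the type I error by more than it lowers the power.

\begin{lem}\label{Lgauge}
Let $0<c<c_*$. There are a bounded measurable function $w$ and a compact set $K\subset\{u\ne0\}$ such that, outside $K$, the function $w$ is nonpositive and vanishes unless $c<|u|<c_*$, and
\[
f*w=0\ \text{ on }\cH,\qquad (f*w)(\theta)\ge\min(t^2,1)\,\br{\theta}^{-s}\ \text{ on }\R^n .
\]
\end{lem}
\begin{proof} See Appendix. \end{proof}

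This function allows the argument of Section~\ref{S4} to be carried out for two-sided alternatives.

\begin{thm}\label{T4}
Under \eqref{model}, let $\phi$ be a regular test of $\theta_j=0$ against $\theta_j\ne0$ with $\phi(-x)=\phi(x)$ almost everywhere. Suppose that, for some $0<C<C_*$, we have $\phi=1$ almost everywhere on $\{|x_j|>C\}$ outside a bounded set. If $\phi$ is not analytic on $\{x_j>0\}$, then some test has the same rejection probability whenever $\theta_j=0$ and strictly larger power whenever $\theta_j\ne0$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

\begin{cor}\label{C2}
Consider the two-sided problem under \eqref{model}.
\begin{enumerate}
\item[(a)] Let $n=2$, and suppose that $\Sigma\ne I$ or $C_1\ne C_2$. Then MRD is admissible if $C_2>C_*$ and inadmissible if $C_2<C_*$.
\item[(b)] Let $n\ge2$, and suppose that the first row of $\Omega$ has no zero entry. For all sufficiently small $\lambda>0$, depending only on $\Sigma$, the residual procedure with $h_1^r(v)=v$ and $h_k^r(v)=\lambda v$ for $k\ne1$ is inadmissible for all positive cutoffs.
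\end{enumerate}
\end{cor}
\begin{proof} See Appendix. \end{proof}

Part (a) shows that $C_*$ cannot be replaced by a smaller constant in Theorem~\ref{T1} or Corollary~\ref{C1}. Part (b) shows that no condition on the cutoffs alone extends Corollary~\ref{C1} to the whole monotone class.

\section{Discussion}\label{S6}

Under normal errors, vector-loss admissibility separates residual procedures from marginal ones. Under multivariate $t$ errors with a nondiagonal scatter matrix, it does not separate MRD from BH at conventional cutoffs: both are admissible in the two-sided problem, and both are inadmissible in the one-sided problem. The interval property of the acceptance sections is neither necessary nor sufficient, by Corollaries~\ref{C1} and~\ref{C2}. Since the acceptance regions are the same in both models, the normal result rests on the form of the likelihood as well as on the residual geometry.

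The results are qualitative. The dominating tests come from a separation argument and may be randomized, and we give no lower bound on the size of their improvement. The admissibility results use very remote parameter values and concern vector loss only. They do not compare the practical performance of the procedures, or their error rates.

Two-sided MRD is not classified here when $C_n=C_*$, or when $n\ge3$ and $C_n<C_*$. The latter case includes the calibration of \citet{GCb} for large $n$. It would also be of interest to know whether any nonnormal elliptical law makes the whole monotone class admissible.

\appendix
\section{Appendix}

We write $\lesssim$ for an inequality up to a positive constant, and $\asymp$ for such inequalities in both directions. A bar over a function denotes integration over $z$, so that $\bar f(u)\propto\br{u}^{-\nu-1}$. The symbol $\star$ denotes convolution in $z$ alone, and $|\gamma|$ is the mass of a positive measure $\gamma$. We use three standard facts.

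\medskip\noindent\textbf{(F1)} The inverse gamma law is self-decomposable \citep{Hal}: if $S$ has this law and $a>1$, then $a^2S$ is distributed as $S+S'$ with $S'\ge0$ independent of $S$. A vector $Z$ with density proportional to $\br{z}^{-q}$ on $\R^d$, $q>d$, is a normal variance mixture over such a law. Hence $aZ$ is distributed as $Z+Z'$, with $Z'$ symmetric and independent of $Z$.

\medskip\noindent\textbf{(F2)} For a second-order linear system with a scalar, uniformly elliptic principal part, the interior $C^{2,1/2}$ norm of a solution is bounded in terms of its supremum and the $C^1$ norms of the coefficients and the right-hand side \citep{DN}. If the coefficients and the right-hand side are real-analytic, so is the solution \citep{MN}.

\medskip\noindent\textbf{(F3)} Let $\cG$ be a convex cone in $L^1(\cD)$ and let $w$ be bounded. If $\cE_{\cD}(\phi,G)\ge\int_{\cD}wG$ on $\cG$, then there is a test $\phi^*$, equal to $\phi$ off $\cD$, with $\int_{\cD}(\phi^*-\phi)G\ge\int_{\cD}wG$ on $\cG$. Indeed, $\cE_{\cD}(\phi,\cdot)$ is sublinear. The Hahn--Banach sandwich theorem gives a linear functional that lies below it on $L^1(\cD)$ and above $\int_{\cD}wG$ on $\cG$. The first property forces this functional to be integration against a function with values between $-\phi$ and $1-\phi$.

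\medskip
We also need an estimate for convolution with a slowly varying function.

\begin{lem}\label{Lslow}
Let $q>d\ge1$ and $V\ge1$. If $|b|\le\br{x}^{-q}$ and $|H|+|\nabla H|\le\br{x}^{-q}$ on $\R^d$, then
\[
\left|\int b(y)H\Big(\frac{x-y}{V}\Big)dy-H\Big(\frac xV\Big)\int b\,\right|\lesssim V^{-\min(1,\,q-d)/2}\,\br{x/V}^{-q},
\]
with a constant depending only on $d$ and $q$.
\end{lem}
\begin{proof}
Integrate $|b(y)|\,|H((x-y)/V)-H(x/V)|$. For $|y|\le\sqrt V$, the difference is $\lesssim V^{-1/2}\br{x/V}^{-q}$. The integral of $|b|$ over $|y|>\sqrt V$ is $\lesssim V^{(d-q)/2}$, and both values of $H$ are $\lesssim\br{x/V}^{-q}$ unless $|x|>V$ and $|x-y|<|x|/2$. In that case $|b(y)|\lesssim|x|^{-q}$, so the term $H((x-y)/V)$ contributes $\lesssim|x|^{-q}V^d\lesssim V^{d-q}\br{x/V}^{-q}$.
\end{proof}

By scaling, the lemma implies
\begin{equation}\label{conv}
\br{\cdot/V_1}^{-q}*\br{\cdot/V_2}^{-q}\lesssim V_1^d\,\br{\cdot/V_2}^{-q}\qquad(0<V_1\le V_2).
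\end{equation}

\subsection*{Proof of Lemma~\ref{Lprior}}

\emph{Step 1: a prior in one dimension.} For a finite even positive measure $\gamma$ on $\R$, let $J_\gamma=(\bar f*\gamma)/\bar f-|\gamma|$. These functions form a convex cone. Put $y=(1+u^2)^{-1}$. Taking $\gamma=a^{-2}(\delta_a+\delta_{-a})$ and $a\downarrow0$ gives
\[
J_\gamma\to\bar f''/\bar f=(\nu+1)\{(\nu+2)y-(\nu+3)y^2\}.
\]
By (F1), for $a>1$ there is an even probability measure $\kappa_a$ with $\bar f*\kappa_a=a^{-1}\bar f(\cdot/a)$. Taking $\gamma=\kappa_a/(a-1)$ and $a\downarrow1$ gives
\[
J_\gamma=\frac{a^\nu\{1+(a^2-1)y\}^{-(\nu+1)/2}-1}{a-1}\to\nu-(\nu+1)y .
\]
Both limits hold uniformly in $u\in\R$, together with the first derivatives. Hence, for $\alpha>0$, the function
\[
J=(\nu+2)y-(\nu+3)y^2+\alpha\{\nu-(\nu+1)y\}
\]
is a limit of members of the cone in the same sense.

Let $y_c=(1+c^2)^{-1}$. The condition $c>c_*$ says that $\alpha_0=\{\nu+2-(\nu+3)y_c\}/(\nu+1)$ is positive. For $\alpha=\alpha_0$, the values of $J$ at $y=y_c$ and $y=0$ both equal $\alpha_0\nu$. For a slightly larger $\alpha$, the first is positive and smaller than the second. Since $J$ is concave in $y$, as a function of $u\ge0$ it satisfies
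\[
J(c)>0,\quad J'(c)>0,\quad \operatorname{sign}\{J(u)-J(c)\}=\operatorname{sign}(u-c),\quad \liminf_{u\to\infty}J(u)>J(c).
\]
These properties are stable under small uniform $C^1$ perturbations, so some bounded $J_\gamma$ has them. Let $\beta=1+\nu/2$, and add to $\gamma$ a small positive multiple of $\br{t}^{-\beta}dt$. This adds to $J_\gamma$ a small multiple of a smooth function that is bounded below, so the properties persist.

For the resulting $\gamma$, put $\lambda=(\bar f*\gamma)(c)/\bar f(c)$ and $g=\bar f*\gamma-\lambda\bar f$. Then
\begin{equation}\label{oned}
\lambda>|\gamma|,\qquad \operatorname{sign}g(u)=\operatorname{sign}(|u|-c),\qquad g'(c)>0 .
\end{equation}
The boundedness of the original $J_\gamma$ and \eqref{conv} also give
\begin{equation}\label{mass}
\gamma(dt)\gtrsim\br{t}^{-\beta}dt,\qquad \gamma([t-1,t+1])\lesssim(\bar f*\gamma)(t)\lesssim\br{t}^{-\beta}.
\end{equation}

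\emph{Step 2: inverting $f$ at low frequencies.} Let $\zeta$ be a real radial Schwartz function whose Fourier transform is $1$ on $\{|\xi|\le1\}$ and $0$ on $\{|\xi|\ge2\}$. Put $\zeta_W=W^{-n}\zeta(\cdot/W)$, $\psi=\zeta_{2W}$ and $e=\zeta_W-f*\zeta_W$. By Lemma~\ref{Lslow}, $|e|\le o(1)\,W^{-n}\br{x/W}^{-s}$ as $W\to\infty$. By \eqref{conv}, we can fix $W$ so large that $|e^{*i}*\psi|\lesssim2^{-i}\br{x}^{-s}$ for all $i\ge0$. Let $b=\sum_{i\ge0}e^{*i}*\psi$. On the support of $\hat\psi$ we have $\hat f=1-\hat e$, so the series for $f*b$ telescopes. Thus $b$ is radial and
\[
f*b=\psi,\qquad |b|\lesssim\br{x}^{-s},\qquad \textstyle\int b=1 .
\]
All moments of $\psi$ of positive order vanish, because $\hat\psi=1$ near the origin.

\emph{Step 3: removing the tail of $f$.} In this step and the next, constants do not depend on $V\ge2$. Take a smooth radial $\chi$ with $\one\{|x|\le1\}\le\chi\le\one\{|x|\le2\}$. Let $\chi_V=\chi(\cdot/V)$ and
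\[
\tau_V=(1-\chi_V)f+V^{-s}\chi_V,\qquad k_V=b*\tau_V,\qquad f_V=f-f*k_V .
\]
Then $\tau_V\asymp(V+|x|)^{-s}$, and its derivatives of order $i$ are $O((V+|x|)^{-s-i})$. Lemma~\ref{Lslow}, with $H=V^s\tau_V(V\cdot)$, gives
\begin{equation}\label{kV}
k_V=(1+o(1))\,\tau_V\quad\text{uniformly as }V\to\infty .
\end{equation}
We have $f_V=\chi_Vf+e_V$, where $e_V=-V^{-s}\chi_V+(\tau_V-\psi*\tau_V)$. Expand $\tau_V(x-y)$ in $y$ to order $M$ and use the vanishing moments of $\psi$. This shows that $\tau_V-\psi*\tau_V$ and each of its derivatives are $O((V+|x|)^{-s-M})$ for every $M$. Hence $e_V$ and each of its derivatives are $O(V^{-s}\br{x/V}^{-M})$ for every $M$. In particular, $f_V$ is a radial Schwartz function, $\bar f_V\to\bar f$ uniformly together with first derivatives, and
\begin{equation}\label{ebar}
|\bar e_V(u)|\lesssim V^{-\nu-1}\br{u/V}^{-N-\beta}.
\end{equation}

\emph{Step 4: truncating the prior.} Let $\gamma_V(dt)=\br{t/V}^{-N}\gamma(dt)$, regarded also as a measure on the $t$-axis in $\R^n$. The ratio $\tau_V(u-t,z)/\tau_V(u,z)$ is $\lesssim\br{t/V}^{s}$, and for fixed $t$ it tends to $1$ uniformly in $(u,z)$. Since $N>s$, dominated convergence and \eqref{kV} give $k_V*\gamma_V=(|\gamma|+o(1))\tau_V$ uniformly. Fix $\lambda'\in(|\gamma|,\lambda)$. For all large $V$,
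\begin{equation}\label{pos}
k_V>0,\qquad \lambda'k_V-k_V*\gamma_V\gtrsim\tau_V .
\end{equation}

Put $F_V=f_V*\gamma_V$, $\lambda_V=\bar F_V(c)/\bar f_V(c)$ and $g_V=\bar F_V-\lambda_V\bar f_V$. Then $\lambda_V\to\lambda$, the function $g_V$ is even and vanishes at $c$, and $g_V\to g$ uniformly together with first derivatives. To find its sign for large $|u|$, let $P_V(u)=\br{u}^{-\beta}\br{u/V}^{-N}$. We have
\[
\overline{\chi_Vf}*\gamma_V\gtrsim P_V,\qquad
|\bar e_V|*\gamma_V\lesssim V^{-\nu/2}P_V,\qquad
|\bar f_V|\lesssim(\br{u}^{-\nu/2}+V^{-\nu/2})P_V .
\]
The first bound follows from \eqref{mass}, because $\overline{\chi_Vf}$ is nonnegative and bounded away from zero on $[-1,1]$. For the second, note that the right side of \eqref{ebar} is at most $V^{-\nu/2}P_V(u)$. This handles the part $|t|\le|u|/2$ of the convolution. By \eqref{mass} and \eqref{ebar}, the remaining part is $\lesssim V^{-\nu}P_V(u)$. The third bound follows from $|\bar f_V|\le\bar f\,\one\{|u|\le2V\}+|\bar e_V|$.

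It follows that there is $T>c$ such that $g_V\gtrsim P_V$ on $\{|u|\ge T\}$ for all large $V$. On $[-T,T]$ we use \eqref{oned} and $C^1$ convergence. We may therefore fix $V$ such that \eqref{pos} holds, $\bar f_V(c)>0$, $\lambda_V>\lambda'$, $g_V'(c)>0$, and $g_V$ has the sign of $|u|-c$. Constants may now depend on $V$.

\emph{Step 5: restoring the nuisance coordinates.} Define
\[
G_0(u,\cdot)=f_V(c,\cdot)\star F_V(u,\cdot)-F_V(c,\cdot)\star f_V(u,\cdot).
\]
Then $G_0(\pm c,\cdot)=0$ and $\bar G_0=\bar f_V(c)g_V$. Since $f_V$ is Schwartz, \eqref{mass} and \eqref{conv} give
\[
|G_0|+|\partial_uG_0|\lesssim\br{u}^{-N-\beta}\br{z}^{-N}.
\]
Together with Step 4, this yields $|G_0(u,z)|\lesssim|g_V(u)|\br{z}^{-N}$ for all $u$; near $u=\pm c$ we use the bound on the derivative. Let $\varrho(z)=\br{z/L}^{-N}$. By Lemma~\ref{Lslow} in dimension $n-1$, uniformly in $(u,z)$ as $L\to\infty$,
\begin{align*}
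G&:=\varrho\star G_0=(1+o(1))\,\bar f_V(c)\,g_V(u)\,\varrho(z),\\
\pi_1&:=\varrho\star f_V(c,\cdot)=(1+o(1))\,\bar f_V(c)\,\varrho,\\
\pi_0&:=\varrho\star F_V(c,\cdot)=(1+o(1))\,\lambda_V\bar f_V(c)\,\varrho .
\end{align*}
For large $L$, therefore, $G$ satisfies (ii) and (iii), and $\pi_0\ge\lambda'\pi_1>0$. Regard $\pi_0$ and $\pi_1$ as finite measures on $\cH$, and set
\[
\mu=(\delta_0-k_V)*(\pi_1*\gamma_V-\pi_0).
\]
Then $f*\mu=f_V*(\pi_1*\gamma_V-\pi_0)=G$. Off $\cH$ the measure $\pi_0$ vanishes, so \eqref{pos} gives
\[
\mu\ge k_V*\pi_0-k_V*\pi_1*\gamma_V\ge\pi_1*(\lambda'k_V-k_V*\gamma_V)\gtrsim\br{\theta}^{-s}
\]
there. This proves (i). \qed

\subsection*{Proof of Theorem~\ref{T1}}

Use spherical coordinates, so that $a\in\cH$. Suppose that $\phi^*$ has risk at most that of $\phi$, and let $D=f*(\phi^*-\phi)$. Then $D\ge0$ off $\cH$ and $D\le0$ on $\cH$. By continuity, $D=0$ on $\cH$.

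There is $\varepsilon>0$ such that, for all large $r$, we have $\phi=\one\{|u|>c\}$ almost everywhere on the ball with center $ra$ and radius $\varepsilon r$. Apply Lemma~\ref{Lprior} with $N>n+s$. Translation by $ra$ preserves $u$ and $\cH$, so $(\phi^*-\phi)(x)\,G(x-ra)\le0$ almost everywhere on this ball. By Fubini's theorem,
\begin{align*}
A_0\int D(\theta)\br{\theta-ra}^{-s}d\theta
&\le\int D(\theta+ra)\,\mu(d\theta)
=\int(\phi^*-\phi)(x)\,G(x-ra)\,dx\\
&\le\int_{|x|\ge\varepsilon r}|G|\lesssim r^{n-N}.
\end{align*}
Multiply by $r^s$ and let $r\to\infty$. Fatou's lemma gives $\int D=0$. Hence $D\equiv0$, and the two tests have the same risk. \qed

\subsection*{Proof of Corollary~\ref{C1}}

Fix $j$ and use the original coordinates. For a marginal procedure, take a narrow cone around $a=\sum_{i\ne j}e_i$. Far out in this cone, every $|x_i|$ with $i\ne j$ exceeds both $|x_j|$ and $C_1$. Thus $\phi_j=\one\{|x_j|>C_n\}$ there.

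For MRD, list the other indices as $i_1,\dots,i_{n-1}$ and take $a=\sum_\ell\delta^{\ell-1}e_{i_\ell}$. At history $(i_1,\dots,i_{\ell-1})$, the active part of $a$ is $\delta^{\ell-1}\{e_i+O(\delta)\}$, where $i=i_\ell$. With $\Lambda=\Sigma_{AA}^{-1}$, the residuals \eqref{resid} at $e_i$ are $\Lambda_{ki}/\Lambda_{kk}^{1/2}$. Positive definiteness gives $|\Lambda_{ki}|/\Lambda_{kk}^{1/2}<\Lambda_{ii}^{1/2}$ for $k\ne i$. Hence, for small $\delta>0$, the index $i_\ell$ has the strictly largest absolute residual at $a$ at each stage $\ell<n$. By continuity and homogeneity, this remains true on a narrow cone around $a$, where these largest residuals are $\gtrsim|x|$. Far out in the cone, MRD rejects $i_1,\dots,i_{n-1}$ and then compares $|x_j|$ with $C_n$.

Theorem~\ref{T1} now applies to each $\phi_j$. Its hypothesis is unaffected by changes on a bounded set. \qed

\subsection*{Proof of Lemma~\ref{Lpde}}

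Direct differentiation gives
\begin{gather*}
L_\nu Q=4(p+1)-2t\{(\nu+2)u^{-1}-u^{-3}\},\\
|\nabla_zQ|^2+(1+u^{-2})(\partial_uQ)^2=4\{Q+t(t-2u)u^{-2}\}.
\end{gather*}
By the chain rule, $L_\nu Q^{-p}$ is $-pQ^{-p-1}$ times the first expression plus $p(p+1)Q^{-p-2}$ times the second. The terms without a factor $t$ cancel, leaving \eqref{pde}. \qed

\subsection*{Proof of Lemma~\ref{Lcomp}}

We pass to subsequences without changing notation. The $G_k$ are locally bounded in $B$. By Montel's theorem and (F2), they converge in $C^2_{\rm loc}(B)$ to a function $G$ for which $\mathcal LG$, and hence $G$, is real-analytic. Fatou's lemma gives $\cE_B(\phi^i,G^i)=0$ for all $i$. A nonzero analytic function on $B$ has a null zero set, so it suffices to show that $G\not\equiv0$.

Choose $x_k\in B$ at which the supremum defining $\|G_k\|$ is attained. We may assume that it is always attained by the same component $i$, and that $x_k\to x_\infty=(u_\infty,z_\infty)\in\overline B$. If $x_\infty\in B$, then $G^i(x_\infty)\ne0$ and we are done. We show that $x_\infty\in\partial B$ is impossible.

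In that case $\omega_k=\omega(x_k)\to\infty$. Put $g_k(y)=e^{-\omega_k}G_k(x_k+\omega_k^{-2}y)$. From the formula for $\omega$,
\[
\omega(x_k+\omega_k^{-2}y)-\omega_k\to2(x_\infty-x_0)\cdot y
\]
locally uniformly on $\R^n$. Thus the $g_k$ are locally bounded. In the rescaled system, the lower-order coefficients and the right-hand side tend to zero. By (F2), $g_k^i$ converges in $C^2_{\rm loc}(\R^n)$ to a function $g$ with
\[
\{\Delta_z+(1+u_\infty^{-2})\partial_u^2\}g=0,\qquad |g(0)|=1,\qquad |g(y)|\le e^{2(x_\infty-x_0)\cdot y}.
\]

Fix $r>0$. By regularity, the rescaled test $\phi^i(x_k+\omega_k^{-2}y)$ is almost everywhere constant on a ball of radius $\varepsilon r$ inside $\{|y|<r\}$. Along a subsequence, the constant is the same and the centers converge. The integral over this ball of the part of $g_k^i$ with the wrong sign is at most $\omega_k^{2n}e^{-\omega_k}\cE_B(\phi^i,G_k^i)$, which tends to zero. Hence there are arbitrarily large balls on which $g$ does not change sign.

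After a linear change of variables, which preserves this property, $g$ is harmonic and $|g(y)|\le e^{\kappa y_1}$ for some $\kappa>0$. The bounded function $v=e^{-\kappa y_1}g$ satisfies $\Delta v+2\kappa\,\partial_1v+\kappa^2v=0$. Its Fourier transform is therefore a distribution supported on the compact set $\{\xi_1=0,\ |\xi|=\kappa\}$, and is annihilated by a power of $\xi_1$. So $v$ is a polynomial in $y_1$ and, being bounded, does not depend on $y_1$. Hence $\Delta v+\kappa^2v=0$.

Take a ball $B_1$ on which, say, $v\ge0$, and which is so large that its first Dirichlet eigenvalue $\lambda_1$ is below $\kappa^2$. Let $v_1>0$ be the corresponding eigenfunction. Its outward normal derivative $\partial_{\mathbf n}v_1$ is nonpositive, so Green's identity gives
\[
(\lambda_1-\kappa^2)\int_{B_1}v\,v_1=-\int_{\partial B_1}v\,\partial_{\mathbf n}v_1\ge0 .
\]
Thus $v=0$ on $B_1$, and the harmonic function $g$ vanishes identically. This contradicts $|g(0)|=1$. \qed

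\subsection*{Proof of Theorem~\ref{T2}}

Use spherical coordinates, and choose $u_0>0$ with $(\nu+2)u_0^2+(p+1)u_0\le1/2$. Every compact subset of $\{u>0\}$ lies in a ball whose closure is in $\{u>0\}$. We may therefore choose such a ball $B$ that meets $\{u<u_0\}$ and on which $\phi$ has no representation $\one\{G>0\}$ with $G\not\equiv0$ analytic.

Let $\cG$ be the cone of finite sums $G=\sum_ia_if(\cdot-\theta^{(i)})$, where $\theta^{(i)}=(t_i,\eta_i)$ and $a_it_i\ge0$. Take a nonzero smooth $v\ge0$ with compact support in $B\cap\{u<u_0\}$, and put $w=-L_\nu^*v$, where $L_\nu^*$ is the formal adjoint. Since $(t-2u)/Q\le1/2$ for $u>0$, the expression in braces in \eqref{pde} is at least $1/2$ on the support of $v$. Consequently
\begin{equation}\label{wone}
\int w\,f(\cdot-\theta)=-\int v\,L_\nu f(\cdot-\theta)=t\,q(\theta),\qquad q(\theta)\gtrsim\br{\theta}^{-s-2}.
\end{equation}
On a sufficiently thin complex neighborhood of $\overline B$, the polynomial $Q$ satisfies $\operatorname{Re}Q\gtrsim\br{\theta}^2$, and $|u|$ is bounded away from zero. By \eqref{pde} and \eqref{wone}, for $G\in\cG$ the function $L_\nu G$ is holomorphic there, and
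\[
|L_\nu G|\lesssim\sum_ia_it_i\br{\theta^{(i)}}^{-s-2}\lesssim\int wG\lesssim\|G\| .
\]
Lemma~\ref{Lcomp} with $m=1$, and the choice of $B$, now show that no sequence in $\cG$ has $\|G_k\|=1$ and $\cE_B(\phi,G_k)\to0$. Hence $\cE_B(\phi,G)\gtrsim\|G\|$ on $\cG$, and so $\cE_B(\phi,G)\ge\kappa\int wG$ on $\cG$ for some $\kappa>0$.

By (F3), there is a test $\phi^*$, equal to $\phi$ off $B$, with $\int(\phi^*-\phi)G\ge\kappa\int wG$ on $\cG$. Apply this to $G=f(\cdot-\theta)$ when $t\ge0$ and to $G=-f(\cdot-\theta)$ when $t\le0$. By \eqref{wone}, the power difference has the sign of $t$. \qed

\subsection*{Proof of Lemma~\ref{Lgeom}}

(a) Outside a null set, a residual procedure is determined by finitely many comparisons $S>S'$. Here $S$ is a score, and $S'$ is a cutoff or another score at the same history. We pass successively to smaller balls, losing a fixed factor in the radius each time. First make the signs of all residuals constant, and then treat the comparisons one at a time. Distinct active residuals are linearly independent by \eqref{resid}. Hence there is an open cone $\Gamma$ of directions, depending only on the comparison and the signs, along which $S$ increases and $S'$ does not increase within the current ball. If the comparison holds at the center $x$, it holds on the part of the ball in $x+\Gamma$. Otherwise it fails on the part in $x-\Gamma$. Either part contains a ball of proportional radius. For marginal procedures, use the $X_j$ in place of the residuals.

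(b) Take a convex open set $B$, containing the given point and any prescribed compact subset of $O$, on which $\phi=\one\{G>0\}$ with $G\not\equiv0$ analytic. Let $k$ be the least order for which the normal derivative $\partial_{\mathbf n}^kG$ is not identically zero on the connected set $\Pi\cap B$. This derivative is analytic, and hence nonzero at almost every point of $\Pi\cap B$. Near each such point, $G$ is a nonvanishing function times the $k$th power of the signed distance to $\Pi$. Switching at the given point implies switching at all nearby points of $\Pi$, so $k$ is odd. Thus $\phi$ switches at almost every point of $\Pi\cap B$. \qed

\subsection*{Proof of Theorem~\ref{T3}}

(a) By the assumptions, there are $y_j^*>0$ such that the first-stage score of $j$ is below, equal to or above $C_1$ according as $Y_j$ is below, equal to or above $y_j^*$. Let $\Pi_j=\{Y_j=y_j^*\}$. Near the point $Y=y_j^*e_j$, where $X_j=y_j^*>0$, we have $\phi_j=\one\{Y_j>y_j^*\}$. Suppose that the procedure is admissible. By Theorem~\ref{T2} and Lemma~\ref{Lgeom},
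\begin{equation}\label{switch}
\phi_j\text{ switches across }\Pi_j\text{ at almost every point of }\Pi_j\cap\{X_j>0\}.
\end{equation}

Assume that $\Omega_{ij}\ne0$ for some $i\ne j$. At $Y=y_i^*e_i+y_j^*e_j$ we have $y_i^*X_i+y_j^*X_j=Y^{\mathsf T}\Sigma Y>0$. After exchanging $i$ and $j$ if necessary, $X_j>0$ at this point. Therefore
\[
W=\Pi_j\cap\{X_j>0,\ Y_i>y_i^*,\ Y_k<y_k^*\text{ for }k\ne i,j\}
\]
is a nonempty relatively open subset of $\Pi_j$. Near each point of $W$, the index $i$ is rejected first. So $\phi_j$ is determined there by the comparisons at histories with $i\in R$ and $j\notin R$.

Each of these comparisons is an equality only on a null subset of $\Pi_j$. If it involves the score of an active $k\ne j$, this follows by varying $Y_k$ alone. Otherwise it compares the score of $j$ with a cutoff. In that case $U_j^R$ is a nonconstant affine function on $\Pi_j$, by \eqref{resid} and $\Omega_{jR}\ne0$. Hence all these comparisons are strict at some point of $W$. By continuity of the scores, $\phi_j$ is constant near that point, which contradicts \eqref{switch}. Thus $\Sigma=I$.

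Now $Y=X$ and $\Pi_j\subset\{X_j>0\}$. Increasing $X_j$ raises the score of $j$ and leaves the competing scores unchanged. It can therefore only bring the rejection of $H_{0j}$ forward, so $\phi_j$ is nondecreasing in $X_j$ outside the null set of ties \citep[proof of Theorem~2]{GCa}. With \eqref{switch}, this gives $\phi_j=\one\{X_j>y_j^*\}$ almost everywhere.

Conversely, if $\Sigma=I$, then $\one\{X_j>y_j^*\}$ is the almost everywhere unique Bayes test for equal prior masses at $0$ and $2y_j^*e_j$. Both points belong to both parameter spaces, so the test is admissible in both formulations.

(b) MRD satisfies the assumptions of (a), with $y_j^*=C_1$ when $\Sigma=I$. It is then single-step if the cutoffs are equal. If $C_\ell\ne C_1$, take $\ell-1$ coordinates above all the cutoffs, $x_j$ strictly between $C_1$ and $C_\ell$, and the remaining coordinates negative. On this open set, $\phi_j=\one\{x_j>C_\ell\}\ne\one\{x_j>C_1\}$.

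(c) The test $\phi_j$ switches across $\{x_j=C_1\}$ at $C_1e_j$. Since $C_1>C_n$, it equals $1$ near any point of this hyperplane whose other coordinates exceed $C_1$. Lemma~\ref{Lgeom} and Theorem~\ref{T2} give the result. \qed

\subsection*{Proof of Lemma~\ref{Lgauge}}

We first show that
\begin{equation}\label{concave}
\bar f(u+t)+\bar f(u-t)<2\bar f(u)\qquad(0<u<c_*,\ t\ne0).
\end{equation}
The $t$-derivative of the left side is clearly negative for $t\ge u$. For $0<t<u$, it is negative exactly when
\[
\artanh(t/u)>\frac{\nu+3}{2}\artanh(\vartheta\,t/u),\qquad \vartheta=\frac{2u^2}{1+u^2+t^2}.
\]
This holds because $\vartheta<2/(\nu+3)$ and $\artanh$ is convex on $[0,1)$. This proves \eqref{concave}.

Fix a nondegenerate compact interval $I_1\subset(c,c_*)$, and let $I_2=[T+1,T+2]$, where $T\ge1$ is chosen below. All estimates will be uniform in $u_1\in I_1$ and $u_2\in I_2$. The density $f(u,\cdot)/\bar f(u)$ is that of $\br{u}Z$, where $Z$ has density proportional to $\br{z}^{-s}$ on $\R^{n-1}$. By (F1), there is a positive measure $\kappa$ with
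\[
\kappa\star f(u_1,\cdot)=f(u_2,\cdot),\qquad |\kappa|=\bar f(u_2)/\bar f(u_1)\lesssim T^{-\nu-1}.
\]
Its Fourier transform is a ratio of positive continuous functions, so $\kappa$ depends weakly continuously on $(u_1,u_2)$. Let $\varrho\ge0$ be a bounded function with compact support and positive integral, to be chosen. Consider the signed measure
\[
w_{u_1,u_2}=(\delta_{u_2}+\delta_{-u_2})\otimes\varrho-(\delta_{u_1}+\delta_{-u_1})\otimes(\kappa\star\varrho).
\]
With $S_t(u)=f(u+t,\cdot)+f(u-t,\cdot)$, the function $W=f*w_{u_1,u_2}$ is given by
\[
W(t,\cdot)=\varrho\star\{S_t(u_2)-\kappa\star S_t(u_1)\},\qquad W(0,\cdot)=0 .
\]

\emph{Large $|t|$.} In this paragraph and the next, constants do not depend on $T$. Since $\log f$ is Lipschitz, $S_t(u_1)\lesssim f(t,\cdot)\lesssim f(u_1,\cdot)\star f(t,\cdot)$. For $|t|\ge T$, \eqref{conv} therefore gives
\[
\kappa\star S_t(u_1)\lesssim f(u_2,\cdot)\star f(t,\cdot)\lesssim T^{-\nu-1}f(u_2+|t|,\cdot).
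\]
If $T$ is large, it follows that
\begin{equation}\label{larget}
W(t,\cdot)\ge\tfrac12\,\varrho\star f(u_2+|t|,\cdot)\qquad(|t|\ge T).
\end{equation}

\emph{The tail of $\kappa$.} We have $\kappa\star\br{\cdot}^{-s}\asymp f(u_2,\cdot)$. This is $\lesssim\br{z}^{-s}$ everywhere and $\gtrsim\br{z}^{-s}$ for $|z|\ge u_2$. In particular, the unit ball around $y$ has $\kappa$-mass $\lesssim\br{y}^{-s}$. In $\int\br{z-y}^{-s}\kappa(dy)$, the region $|y|\le|z|/2$ contributes $\lesssim|\kappa|\br{z}^{-s}$. The region where $|y|>|z|/2$ and $|y-z|>T$ contributes $\lesssim T^{-\nu-1}\br{z}^{-s}$. For large $T$, the rest of the integral must supply the lower bound, so
\begin{equation}\label{ktail}
\kappa\{y:|y-z|\le T\}\gtrsim\br{z}^{-s}\qquad(|z|\ge u_2).
\end{equation}
Fix $T$ so that \eqref{larget} and \eqref{ktail} hold.

\emph{Bounded $|t|$.} For $0<|t|\le T$, put $D_t(u)=t^{-2}\{S_t(u)-S_0(u)\}$. Then $|D_t(u)|\lesssim\br{z}^{-s-2}$, and
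\begin{equation}\label{smallt}
t^{-2}W(t,\cdot)=\varrho\star D_t(u_2)-\kappa\star\varrho\star D_t(u_1).
\end{equation}
The integral of $D_t(u_2)$ is bounded below by a positive constant, since $\bar f''>0$ on $[1,\infty)$. The same is true of $-D_t(u_1)$, by \eqref{concave}, $\bar f''(u_1)<0$ and compactness. Let $\varrho_0=\br{z/L}^{-s-1}$. By Lemma~\ref{Lslow}, we can fix $L$ so that both $\varrho_0\star D_t(u_2)$ and $-\varrho_0\star D_t(u_1)$ are $\gtrsim\varrho_0$. With $\varrho_0$ in place of $\varrho$, the right side of \eqref{smallt} is then $\gtrsim\varrho_0+\kappa\star\varrho_0\gtrsim\br{z}^{-s}$, by \eqref{ktail}.

Take $\varrho=\varrho_0\one\{|z|\le M\}$. Since $0\le\varrho_0-\varrho\lesssim M^{-1}\br{z}^{-s}$, this truncation changes \eqref{smallt} by $O(M^{-1}\br{z}^{-s})$, by \eqref{conv} and the upper bound on $\kappa\star\br{\cdot}^{-s}$. For large $M$, the lower bound is preserved. Together with \eqref{larget}, it gives $W\gtrsim\min(t^2,1)\br{\theta}^{-s}$ on $\R^n$.

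Finally, average $w_{u_1,u_2}$ over $I_1\times I_2$. The result has a bounded density, and a positive multiple of this density has the stated properties with $K=\{|u|\in I_2,\ |z|\le M\}$. \qed

\subsection*{Proof of Theorem~\ref{T4}}

Use spherical coordinates, and take $w$ and $K$ from Lemma~\ref{Lgauge}. Enlarge the compact set $K\subset\{u\ne0\}$ so that $\phi=1$ almost everywhere on $\{w\ne0\}\setminus K$. Choose a ball $B$ centered on the $u$-axis, with closure in $\{u>0\}$, such that $K\subset B\cup(-B)$ and $\phi$ has no analytic representation on $B$. By symmetry it has none on $-B$, which is also the reflection of $B$ in $\{u=0\}$.

Let $\cG$ be the cone of finite sums $G=\sum_ia_if(\cdot-\theta^{(i)})$ with $a_i\ge0$ whenever $t_i\ne0$. On $B$, put $\mathbf G=(G^1,G^2)$, where $G^1(u,z)=G(u,z)$ and $G^2(u,z)=G(-u,z)$. Write $\cE(G)=\cE_{\R^n}(\phi,G)$. Off $K$ we have $wG\le|w|\,\phi\,G_-$ almost everywhere, so Lemma~\ref{Lgauge} gives
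\begin{equation}\label{wtwo}
\sum_ia_i\min(t_i^2,1)\br{\theta^{(i)}}^{-s}\le\int wG\lesssim\|\mathbf G\|+\cE(G).
\end{equation}
Define
\[
F_1=L_\nu(G^1+G^2),\qquad F_2=u\,L_{\nu+2}\{(G^1-G^2)/u\},
\]
and $\mathcal L\mathbf G=\frac12(F_1+F_2,\ F_1-F_2)$. This operator has the form required in Lemma~\ref{Lcomp}.

Consider first $G=f(\cdot-\theta)$. Then $F_1$ is even in $t$, and it vanishes at $t=0$ by Lemma~\ref{Lpde}. The function $F_2$ is odd in $t$. At $t=0$, the $t$-derivative of $(G^1-G^2)/u$ is a constant multiple of $Q^{-p-1}$. Lemma~\ref{Lpde}, with $\nu+2$ in place of $\nu$, thus gives $\partial_tF_2=0$ at $t=0$. So both functions vanish to second order in $t$. On a thin complex neighborhood of $\overline B$, every derivative of $f(\pm u-t,z-\eta)$ is $O(\br{\theta}^{-s})$. Taylor's formula gives $|F_1|+|F_2|\lesssim\min(t^2,1)\br{\theta}^{-s}$ there. By linearity and \eqref{wtwo}, on this neighborhood
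\[
|\mathcal L\mathbf G|\lesssim\|\mathbf G\|+\cE(G)\qquad(G\in\cG).
\]

Apply Lemma~\ref{Lcomp} to the two tests $\phi(u,z)$ and $\phi(-u,z)$. By the choice of $B$, no sequence in $\cG$ has $\|\mathbf G_k\|=1$ and $\cE(G_k)\to0$. Hence $\|\mathbf G\|\lesssim\cE(G)$, and \eqref{wtwo} gives $\cE(G)\ge\kappa\int wG$ on $\cG$ for some $\kappa>0$. By (F3), there is a test $\phi^*$ with $f*(\phi^*-\phi)\ge\kappa\,f*w>0$ off $\cH$. On $\cH$ the power difference is zero, because $\cG$ contains both $f(\cdot-\theta)$ and $-f(\cdot-\theta)$ for $\theta\in\cH$. \qed

\subsection*{Proof of Corollary~\ref{C2}}

In both parts, $\phi_1$ is regular and even. It switches across $\Pi=\{Y_1=y^*\}$, where $y^*=C_1\Omega_{11}^{1/2}$, at the point $Y=y^*e_1$, where $X_1>0$. By Lemma~\ref{Lgeom}, inadmissibility will follow once we verify the rejection condition of Theorem~\ref{T4} and find a point of $\Pi\cap\{X_1>0\}$ near which $\phi_1$ is constant.

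(a) The admissibility statement is Corollary~\ref{C1}. Let $C_2<C_*$. Outside the bounded set on which MRD stops at the first stage, $|X_1|>C_2$ implies rejection of $H_{01}$. At $Y=(y^*,y^*+\varepsilon)$ with $\varepsilon>0$, the second hypothesis is rejected first, so $\phi_1=\one\{|X_1|>C_2\}$ nearby. At this point $X_1=(1+\Sigma_{12})y^*+\Sigma_{12}\varepsilon$. Unless $\Sigma_{12}=0$ and $C_1=C_2$, we can choose a small $\varepsilon$ for which this value is positive and differs from $C_2$. Then $\phi_1$ is constant near the point.

(b) Let $\lambda\le1$; the implied constants depend only on $\Sigma$. When $|Y|$ is large, some index $k$ is rejected at the first stage. If $k\ne1$, maximality of its score gives $|Y_1|\lesssim\lambda|Y_k|$ and $|Y|\lesssim|Y_k|$. By \eqref{resid}, the second-stage residual of index $1$ is a fixed positive multiple of $Y_1-\Omega_{1k}Y_k/\Omega_{kk}$. Since $\Omega_{1k}\ne0$, its absolute value is $\gtrsim|Y|$ for small $\lambda$, whereas the other scores are $\lesssim\lambda|Y|$. So for small $\lambda$ the index $1$ is selected, and it is rejected when $|Y|$ is large. Thus $\phi_1=1$ outside a bounded set. The set $\Pi\cap\{X_1>0\}$ is unbounded, so both requirements are met. \qed

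\end{document}
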